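# Sharp Worst-Case Limits of Source Detection in Financial Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the financial network model of Jalan, Chakrabarti, and Sarkar, one changed belief about an expected return can move every contract. They argue that a regulator cannot trace such a change to its source. Their evidence concerns one rule, which flags the contracts that moved most. We determine how far any rule can improve on it, in the worst case over beliefs and network sizes. All edges are allowed, and the regulator sees contract sizes but not prices or covariances. Suppose firms share a risk aversion and a covariance with condition number at most $\kappa$. As $\kappa\to\infty$, the shortest list of contracts that always contains the source has length $(1+o(1))\kappa/8$. The largest-change rule needs $(1+o(1))\kappa/4$, so it can be improved by a factor of two and no more. Naming one party to the source is far easier. For this, $(1+o(1))(\log\kappa)^2/\pi^2$ firms are necessary and sufficient, and a parameter-free spectral ranking is optimal. This gain depends on a shared view of risk. If each firm has its own risk-adjusted covariance, with eigenvalues in $[1,\kappa]$, the optimal lists have $(1+o(1))\kappa/4$ contracts and $\Theta(\kappa)$ firms.

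## 1. Introduction

A regulator who sees a financial network shift would like to know where the shift began. This is difficult because firms hedge. A firm that revises its view of one counterparty also resizes its other contracts. Its counterparties then do the same.

Jalan et al. (2022) capture this effect in a network of mean-variance firms. They pose the *Source Detection Problem*: given the stable network before and after a change in one expected return, find the pair of firms concerned. They test the rule that picks the most changed contract, or the ten most changed. It performs poorly when the covariance has skewed eigenvalues. They also prove that its top choice is correct with probability $O(1/n)$ among $n$ firms. That proof replaces the network's response by a one-term approximation and assumes a uniformly random bottom eigenvector.

These findings do not say whether the fault lies with the rule or with the data. We therefore ask:

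1. How much better can any other rule do?
2. Is it easier to find one of the firms involved than to find the contract?
3. Does it matter whether firms agree about risk?

Three lines of earlier work bear on these questions.

**Inference in networks of mean-variance firms.** Jalan et al. (2022) show that one network does not determine the beliefs behind it. This leaves open whether two networks determine the location of a change. Jalan and Chakrabarti (2024) detect strategic firms in the same model, using the covariance and observed features of the firms. Our regulator has neither.

**Sources of diffusions.** Shah and Zaman (2011) locate the origin of a rumor, and Zhan et al. (2026) survey the area. Bubeck et al. (2017) and Khim and Loh (2017) seek lists of suspects whose length does not grow with the network. We borrow this criterion. Their uncertainty comes from a random spreading process, while ours comes from an unknown covariance.

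**Lyapunov equations.** Under a shared covariance, the change in the network solves a Lyapunov equation. Van Waarde et al. (2017) and Dettling et al. (2022) study recovery of the coefficient matrix of such equations when the right-hand side is known. For us, both are unknown.

Solutions with a low-rank right-hand side have rapidly decaying singular values (Penzl 2000, Beckermann and Townsend 2017). The decay is at least root-exponential (Grubišić and Kressner 2014). The underlying rational functions go back to Newman (1964) and Ganelius (1979), and Trefethen et al. (2021) explain the tapered placement of their nodes. Our Lemmas 1 and 2 are versions of these known facts. We prove them to keep track of the constant in the exponent.

### 1.1. Our Contributions

We compute the worst-case length of the shortest reliable list, as a function of the eigenvalue ratio $\kappa$. We use the exact response of the network, with all edges allowed. The lower bounds cover every rule that sees only contract sizes. We know of no earlier bound in terms of $\kappa$ for this problem. The table omits factors of $1+o(1)$ as $\kappa\to\infty$.

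| Setting | Contracts listed | Firms listed |
|---|---|---|
| Shared covariance, best rule | $\kappa/8$ | $(\log\kappa)^2/\pi^2$ |
| Shared covariance, largest-change rule | $\kappa/4$ | at least $\sqrt\kappa$ |
| Private covariances, best rule | $\kappa/4$ | between $\kappa/42$ and $\kappa/4$ |

**Listing firms (Section 3.1):** Our main result is a single network change that about $(\log\kappa)^2/\pi^2$ disjoint pairs of firms could each have caused. A ranking computed from one eigendecomposition shows that this number is the largest possible.

**Listing contracts (Section 3.2):** The best rule saves a factor of two over the largest-change rule. The $O(1/n)$ success bound holds for all rules, in the worst case, exactly when $\kappa=\Omega(n)$.

**Private covariances (Section 4):** When firms may disagree about risk, both gains disappear.

**Notation.** The standard basis vectors are $e_i$, and $\mathbf 1$ is the all-ones vector. We write $v_{i;p}$ for entry $p$ of a vector $v_i$. The norm $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\oplus$ forms block-diagonal matrices. The singular values of $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$, padded with zeros. Logarithms are natural. We set
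$$E_{k\ell}=e_ke_\ell^T+e_\ell e_k^T,\qquad L=\log\kappa,\qquad \bar\kappa=\frac{(1+\kappa)^2}{4\kappa}.$$
Asymptotic statements about $\kappa$ are uniform in the number of firms.

## 2. The Model

### 2.1. Stable Networks

We recall the model of Jalan et al. (2022) with all edges allowed. A symmetric matrix $W\in\mathbb R^{n\times n}$ holds the contract sizes, with self-investments on the diagonal. A skew-symmetric matrix $P$ holds the prices. Firm $i$ has expected returns $Me_i$, covariance $\Sigma_i\succ0$, and risk aversion $\gamma_i>0$. With $w_i=We_i$, its utility is
$$w_i^T(M-P)e_i-\gamma_i\,w_i^T\Sigma_iw_i .$$
The pair $(W,P)$ is *stable* if each $w_i$ is optimal for firm $i$ at prices $P$.

Only the product $\gamma_i\Sigma_i$ matters, so we absorb $\gamma_i$ into $\Sigma_i$. Let $\mathcal T(X)$ be the matrix whose $i$th column is $\Sigma_iXe_i$. The first-order conditions read $P=M-2\mathcal T(W)$. This matrix is skew-symmetric exactly when
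$$\mathcal T(W)+\mathcal T(W)^T=\tfrac12(M+M^T).\tag{1}$$
The left side is a positive definite operator on symmetric matrices. So the stable network exists and is unique.

**Definition 1 (Covariance Classes).** In the *private class*, the eigenvalues of all the $\Sigma_i$ lie in one interval $[s,\kappa s]$ with $s>0$. In the *shared class*, we also have $\Sigma_i=\Sigma$ for all $i$.

Scaling all beliefs by one positive factor leaves $W$ unchanged, so we may take $s=1$.

### 2.2. Lists and Candidates

Suppose $M_{k\ell}$ changes by $\delta\ne0$, and the network moves from $W$ to $W'=W+\Delta$. By Eq. (1), with $c=\delta/2$,
$$\mathcal T(\Delta)+\mathcal T(\Delta)^T=cE_{k\ell}.\tag{2}$$
In the shared class, this is $\Sigma\Delta+\Delta\Sigma=cE_{k\ell}$. Changes to $M_{k\ell}$ and $M_{\ell k}$ have the same effect. So we call the unordered contract $\{k,\ell\}$ the *source*, and $k$ and $\ell$ its *parties*. We allow $k=\ell$.

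**Definition 2 (List Sizes).** A *rule* maps $(W,W')$ to a list, and may depend on $\kappa$. A list of contracts succeeds if it contains the source. A list of firms succeeds if it contains a party. Let $\mathsf C(\kappa)$ and $\mathsf F(\kappa)$ be the least lengths with which some rule always succeeds, for contracts and firms respectively. Here "always" ranges over $n$, $M$, the source, $\delta$, and the covariances in the class. Subscripts "sh" and "pr" indicate the class.

**Definition 3 (Candidate).** A contract $\{k,\ell\}$ is a *candidate* for $\Delta$ if Eq. (2) holds for some $c\ne0$ and some covariances in the class.

**Proposition 1 (Candidates Are Indistinguishable).** *Suppose $\Delta$ has $m$ candidates. Then every randomized rule that lists $t$ contracts succeeds with probability at most $t/m$ on some instance. If the candidates are pairwise disjoint, the same holds for lists of $t$ firms.*

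Scaling $\Delta$ or padding it with zeros preserves its candidates. Hence our lower bounds hold for arbitrarily small changes and for all larger networks.

**Example 1 (Two Disjoint Explanations).** Take four firms and let
$$X=\begin{bmatrix}2&1\\1&2\end{bmatrix},\quad \Delta=\begin{bmatrix}0&X\\X&0\end{bmatrix},\quad S=\begin{bmatrix}7&-2\\-2&1\end{bmatrix},\quad S'=\begin{bmatrix}1&-2\\-2&7\end{bmatrix}.$$
For $\Sigma=S\oplus S$, we get $\Sigma\Delta+\Delta\Sigma=24E_{13}$. For $\Sigma=S'\oplus S'$, we get $24E_{24}$. Both condition numbers are below 20. So at $\kappa=20$, no single firm can be named with certainty. $\square$

## 3. Limits under a Shared Covariance

### 3.1. Listing Firms

Example 1 has two disjoint explanations. To see how many there can be, we examine the eigenvectors of $\Delta$. The next procedure asks how many leading eigenvectors are needed to nearly span each firm's coordinate vector.

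> **Algorithm 1 (Spectral Ranking).**
> 1. Compute an orthonormal eigenbasis $u_1,\dots,u_n$ of $\Delta$, in decreasing order of absolute eigenvalue.
> 2. For each firm $i$ and integer $r$, let $\tau_r(i)=\sum_{j>r}u_{j;i}^2$.
> 3. Let the *depth* of $i$ be the least $r\ge2$ with $\tau_r(i)\le1/r$.
> 4. Rank the firms by increasing depth, breaking ties arbitrarily.

The number $1-\tau_r(i)$ is a leverage score (Mahoney and Drineas 2009). The algorithm does not need $\kappa$, $\Sigma$, or $\delta$.

**Theorem 1 (Optimal Lists of Firms).** *In the shared class, the following hold as $\kappa\to\infty$.*

1. *Algorithm 1 places a party to the source among its first $L^2/\pi^2+O(L\log L)$ firms.*
2. *Some $\Delta$ on $O(L^2)$ firms has $(1-o(1))L^2/\pi^2$ pairwise disjoint candidates, each joining two distinct firms.*

*Hence $\mathsf F_{\rm sh}(\kappa)=(1+o(1))(\log\kappa)^2/\pi^2$.*

All proofs are in the appendix. For part 1, normalize $c=1$. Then at most about $L^2/\pi^2$ singular values of $\Delta$ exceed $1/\kappa$. One of $e_k$ and $e_\ell$ must nearly lie in a leading eigenspace of about this dimension.

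Part 2 must therefore spend only one leading dimension per candidate, although each candidate has two parties. We choose the eigenvalues of $\Delta$ so that an associated Cauchy matrix has a small condition number. One party of each candidate lies in the range of $\Delta$. The other parties have projections onto the range that fit in a small common subspace. Their components in the kernel make them orthogonal.

**Remark 1 (Robustness).** Part 1 survives each of the following changes.

(a) Firm $i$ uses $\gamma_i\Sigma$ for an unknown $\gamma_i\in[1,g]$. The bound then holds with $L=\log(\kappa g^3)$.

(b) The regulator observes $\Delta+Z$, where $Z$ is symmetric and $\|Z\|\le|\delta|/(2\|\Sigma\|L^2)$.

### 3.2. Listing Contracts

Theorem 1 locates only one party. Finding the other is much harder. For the next result, call firm $i$ *heavy* if $\tau_r(i)<1-L^{-2}$ at $r=\lceil L^2\rceil$.

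**Theorem 2 (Optimal Lists of Contracts).** *In the shared class, the following hold.*

1. *As $\kappa\to\infty$, there are $O(L^8)$ contracts whose parties are all heavy. The source is one of these, or is among the $(1+o(1))\kappa/8$ most changed contracts between distinct firms.*
2. *For every integer $1\le m\le\kappa/8$, some $\Delta$ on $m+1$ firms has $m$ candidates.*

*Hence $\mathsf C_{\rm sh}(\kappa)=(1+o(1))\kappa/8$.*

We compare this with the rule of Jalan et al. (2022), which sorts contracts by $|\Delta_{ij}|$.

**Theorem 3 (The Largest-Change Rule).** *In the shared class, as $\kappa\to\infty$, the worst-case rank of the source under this rule is $(1+o(1))\kappa/4$. Moreover, the $(1-o(1))\kappa/4$ most changed contracts can avoid both parties while involving $(1-o(1))\sqrt\kappa$ other firms.*

So the rule is within a factor of two of optimal for contracts, but far from optimal for firms. We can also say when the $O(1/n)$ bound extends to all rules.

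**Corollary 1 (One Guess).** *Let $p^\star$ be the best worst-case probability with which a randomized rule names the source in one guess, in the shared class with $n\ge2$ firms and $\kappa\ge8$. Then*
$$\frac1\kappa\le p^\star\le\frac1{\min\{n-1,\lfloor\kappa/8\rfloor\}}.$$
*In particular, $p^\star=O(1/n)$ if and only if $\kappa=\Omega(n)$.*

## 4. Limits under Private Covariances

So far, all firms have used one risk model. This forced $\Delta$ to have nearly low rank. With private covariances, that constraint is gone.

**Theorem 4 (Lists under Private Covariances).** *In the private class, the following hold.*

1. *Every $\Delta$ has at most $\bar\kappa$ candidates.*
2. *If $n\ge2$ and $\kappa\ge2(n+1)^2$, then all $\binom n2$ contracts between distinct firms are candidates for $\Delta=\mathbf 1\mathbf 1^T-I_n$.*
3. *If $\kappa\ge42$, some $\Delta$ has $\lfloor\kappa/42\rfloor$ pairwise disjoint candidates.*

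*Hence $\mathsf C_{\rm pr}(\kappa)=(1+o(1))\kappa/4$ and $\lfloor\kappa/42\rfloor\le\mathsf F_{\rm pr}(\kappa)\le\bar\kappa$.*

In part 2, every contract between two firms grows by the same amount. This looks like a market-wide event. Yet a single belief about any one of those contracts could have caused it.

**Remark 2 (Observed Prices).** Our lower bounds for lists of firms need prices to be hidden. Suppose the regulator also sees the price change $P'-P$. Let $\zeta_i=(\Delta e_i)^T(P'-P)e_i$. A firm whose beliefs did not change obeys the law of demand: $\zeta_i=-2(\Delta e_i)^T\Sigma_i\Delta e_i\le0$. Also, $\sum_i\zeta_i=0$ by skew-symmetry. So the firm whose belief changed is the only one with $\zeta_i>0$, or else the only one with $\Delta e_i\ne0$.

## 5. Conclusions

In the worst case, the difficulty that Jalan et al. (2022) observed lies mostly in the data. No rule shortens their list of contracts by more than a factor of two asymptotically. But if firms share a risk model, a regulator can narrow the search for one party to about $(\log\kappa)^2/\pi^2$ firms. That number cannot be reduced, and it rises to order $\kappa$ under private covariances.

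Our sharp constants are asymptotic, and lower-order terms may matter at moderate $\kappa$. Typical covariances may be much easier than the worst case. We have not determined the constant in $\mathsf F_{\rm pr}$, and we do not treat prohibited edges.

## Appendix A: Proofs

In all upper bounds, we scale the covariances to have eigenvalues in $[1,\kappa]$. We also divide $\Delta$ by $c$, so that Eq. (2) holds with $c=1$. This affects none of our lists.

### A.1. Proof of Proposition 1

Fix any symmetric $W$. For each candidate, take the covariances and the number $c$ from Definition 3. Set $M=\mathcal T(W)+\mathcal T(W)^T$ and $\delta=2c$. By Eqs. (1) and (2), the regulator observes $(W,W+\Delta)$ in each of these $m$ instances. So the list has the same distribution in all of them.

Any list of $t$ contracts succeeds in at most $t$ of the instances. The same is true of a list of $t$ firms if the candidates are disjoint. Hence the $m$ success probabilities sum to at most $t$. $\blacksquare$

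### A.2. Tapered Nodes

Let $\phi(u)=\log\coth(|u|/2)$. For $a,b>0$,
$$\left|\frac{a-b}{a+b}\right|=e^{-\phi(\log a-\log b)}.$$
The expansion $\phi(u)=2\sum_{j\text{ odd}}e^{-j|u|}/j$ gives $\int_{\mathbb R}\phi=\pi^2/2$. Also, $\phi(u)\le\log(1+2/|u|)$, and $\phi(u)\le4e^{-|u|}$ for $|u|\ge1$.

For an integer $N\ge1$, define
$$x_j=\pi\sqrt{2j}\quad(1\le j\le N),\qquad h=x_N=\pi\sqrt{2N}.$$

**Lemma 1.** *There is an absolute constant $C_0>0$ such that:*

*(a) $\sum_j\phi(x-x_j)\ge x/2-C_0\log h$ whenever $0\le x\le h-\log h$;*

*(b) $\sum_{j\ne s}\phi(x_s-x_j)\le x_s/2+C_0\log h$ for every $s$.*

*Proof.* Let $\psi=\min\{\phi,\phi(1/h)\}$. Then $\psi\le\log(1+2h)$ and $\int(\phi-\psi)=O(h^{-1}\log h)$. The function $t\mapsto\psi(x-\pi\sqrt{2t})$ is unimodal, so its total variation is $O(\log h)$. Compare its sum with its integral, and substitute $y=\pi\sqrt{2t}$. This gives
$$\sum_j\psi(x-x_j)=\frac1{\pi^2}\int_0^hy\,\psi(x-y)\,dy+O(\log h)=\frac1{\pi^2}\int_0^hy\,\phi(x-y)\,dy+O(\log h).$$
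Since $\phi$ is even, $\pi^{-2}\int_{\mathbb R}y\,\phi(x-y)\,dy=x/2$. For $x\ge0$, the range $y<0$ contributes $O(1)$ to this integral. The range $y>h$ contributes a nonnegative amount. That amount is $O(he^{x-h})=O(1)$ if $x\le h-\log h$.

Part (a) follows because $\phi\ge\psi$. Consecutive nodes differ by $2\pi^2/(x_j+x_{j+1})>1/h$. So $\phi=\psi$ on every term in (b), and (b) follows too. $\blacksquare$

**Lemma 2.** *There is an absolute constant $C>0$ with the following property. If $\Sigma\succeq I$ and $\Sigma\Delta+\Delta\Sigma=E_{k\ell}$, then $\sigma_{r+1}(\Delta)\le r^Ce^{-\pi\sqrt r}$ for all $r\ge2$.*

*Proof.* Take $N=\lfloor r/2\rfloor$ and $h'=h-\log h$. Let $\xi_j=e^{h'-x_j}$ and $b(\lambda)=\prod_j(\lambda-\xi_j)/(\lambda+\xi_j)$. Write any $\lambda\ge1$ as $e^{h'-x}$ with $x\le h'$. If $x\ge0$, Lemma 1(a) gives $b(\lambda)^2\le h^{2C_0}e^{-x}$. If $x<0$, the same bound follows from $|b(\lambda)|\le1$. So
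$$\sup_{\lambda\ge1}b(\lambda)^2/\lambda\le h^{2C_0+1}e^{-h}.\tag{3}$$

For $\xi>0$, let $R=(\Sigma-\xi I)(\Sigma+\xi I)^{-1}$. Expanding gives
$$\Delta-R\Delta R=2\xi(\Sigma+\xi I)^{-1}(\Sigma\Delta+\Delta\Sigma)(\Sigma+\xi I)^{-1},$$
which has rank at most two. The matrix $R\Delta R$ solves the Lyapunov equation with right-hand side $RE_{k\ell}R$, again of rank at most two. We iterate over $\xi_1,\dots,\xi_N$. With $B=b(\Sigma)$, it follows that $\Delta-B\Delta B$ has rank at most $2N\le r$.

Now $\Delta=\int_0^\infty e^{-t\Sigma}E_{k\ell}e^{-t\Sigma}dt$, and $\int_0^\infty\|e^{-t\Sigma}Be_i\|^2dt=\frac12e_i^TB^2\Sigma^{-1}e_i$. By Cauchy–Schwarz,
$$\sigma_{r+1}(\Delta)\le\|B\Delta B\|\le2\int_0^\infty\|e^{-t\Sigma}Be_k\|\,\|e^{-t\Sigma}Be_\ell\|\,dt\le\|B^2\Sigma^{-1}\|.$$
The claim follows from Eq. (3) and $\pi\sqrt r-\pi\le h\le\pi\sqrt r$. $\blacksquare$

**Lemma 3.** *Let $d_j=e^{-x_j}$ and $\mathcal C=[1/(d_s+d_t)]_{s,t\le N}$. Then $(2Nh^{2C_0})^{-1}I\preceq\mathcal C\preceq Ne^hI$.*

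*Proof.* The matrix $\mathcal C$ is the Gram matrix of the linearly independent functions $y\mapsto e^{-d_sy}$ on $(0,\infty)$. So $\mathcal C\succ0$, and its trace is at most $Ne^h$. Cauchy's determinant formula and Lemma 1(b) give
$$(\mathcal C^{-1})_{ss}=2d_s\prod_{t\ne s}\Big(\frac{d_s+d_t}{d_s-d_t}\Big)^2\le2h^{2C_0}.$$
So the trace of $\mathcal C^{-1}$ is at most $2Nh^{2C_0}$. $\blacksquare$

### A.3. Proof of Theorem 1, Part 1

Let $\Pi_r$ project onto the span of $\{u_j:j>r\}$. Then $\tau_r(i)=\|\Pi_re_i\|^2$ and $\|\Delta\Pi_r\|=\sigma_{r+1}(\Delta)$. Any vectors $a,b$ satisfy $\|ab^T+ba^T\|\ge\|a\|\|b\|$. Multiplying Eq. (2) by $\Pi_r$ on both sides gives
$$\min\{\tau_r(k),\tau_r(\ell)\}\le\|\Pi_rE_{k\ell}\Pi_r\|\le2\kappa\,\sigma_{r+1}(\Delta).\tag{4}$$

Take $r=\lceil(L+(2C+3)\log L)^2/\pi^2\rceil$. For large $\kappa$, we have $4\le r\le L^2/8$. By Lemma 2, the right side of Eq. (4) is then at most $2r^CL^{-2C-3}\le1/(2r)$. So some party has depth at most $r$.

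We count the firms of depth at most $r$. For any $r'$, we have $\sum_i(1-\tau_{r'}(i))\le r'$. So for $\theta<1$, at most $r'/(1-\theta)$ firms have $\tau_{r'}(i)\le\theta$. Also, $\tau_{r'}(i)$ is nonincreasing in $r'$.

- A firm of depth at most $\sqrt r$ has $\tau_{\lfloor\sqrt r\rfloor}(i)\le1/2$. There are at most $2\sqrt r$ such firms.
- A firm with depth in $(\sqrt r,r]$ has $\tau_r(i)\le r^{-1/2}$. There are at most $r/(1-r^{-1/2})\le r+2\sqrt r$ such firms.

The total is at most $r+4\sqrt r=L^2/\pi^2+O(L\log L)$. $\blacksquare$

*Proof of Remark 1.* (a) With $\Gamma=\operatorname{diag}(\gamma_i)$, Eq. (2) reads $\Sigma\Delta\Gamma+\Gamma\Delta\Sigma=E_{k\ell}$. The matrix $\tilde\Delta=\Gamma^{1/2}\Delta\Gamma^{1/2}$ solves a Lyapunov equation with coefficient $\Gamma^{-1/2}\Sigma\Gamma^{-1/2}\succeq I/g$ and right-hand side $E_{k\ell}/\sqrt{\gamma_k\gamma_\ell}$. By Lemma 2,
$$\sigma_{r+1}(\Delta)\le\sigma_{r+1}(\tilde\Delta)\le g\,r^Ce^{-\pi\sqrt r}.$$
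Also, $\Gamma^{-1}\Sigma\Delta+\Delta\Sigma\Gamma^{-1}=E_{k\ell}/(\gamma_k\gamma_\ell)$. So Eq. (4) holds with $\kappa g^2$ in place of $\kappa$. The proof now goes through with $L=\log(\kappa g^3)$.

(b) Scale so that $\|\Sigma\|=\kappa$ and $c=1$. Then $\|Z\|\le1/(\kappa L^2)$. The projection $\hat\Pi_r$ computed from $\Delta+Z$ satisfies $\|\Delta\hat\Pi_r\|\le\sigma_{r+1}(\Delta)+2\|Z\|$. This adds at most $4/L^2\le1/(2r)$ to the right side of Eq. (4). So some party still has depth at most $r$. $\blacksquare$

### A.4. Proof of Theorem 1, Part 2

Fix an even $K\ge4$, and let $N=Kq$ with $q$ large. Split $\{1,\dots,N\}$ into consecutive *windows* $I_1,\dots,I_K$ of size $q$. We insert gaps between the windows by setting
$$d_j=N^{-4p}e^{-x_j}\quad(j\in I_p),\qquad D=\operatorname{diag}(d_1,\dots,d_N).$$
Let $D_p$ be the block of $D$ on $I_p$. Let $\mathcal C_p=[1/(d_s+d_t)]_{s,t\in I_p}$ and $\mathcal C_\oplus=\mathcal C_1\oplus\cdots\oplus\mathcal C_K$.

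Call a symmetric matrix *admissible* if its eigenvalues lie in $[N^{-A},N^Ae^h]$ for all large $N$, where $A$ does not depend on $N$. Each $\mathcal C_p$ is $N^{4p}$ times a principal submatrix of the matrix in Lemma 3. So $\mathcal C_\oplus$ is admissible.

Lemmas 4–6 show that one fixed matrix is the response to many different right-hand sides. Lemma 7 lets us choose them to be orthogonal.

**Lemma 4.** *Let $H$ be positive diagonal and $G\succ0$, with $HG+GH=yy^T$. Then $\|G^{-1/2}H^jy\|\le(2\operatorname{tr}H)^{j+1/2}$ for all integers $j\ge0$.*

*Proof.* Let $J=G^{-1/2}HG^{1/2}$ and $w=G^{-1/2}y$. Then $J+J^T=ww^T$, so $\|w\|^2=2\operatorname{tr}H$. Moreover,
$$\|w\|^4=\|J+J^T\|_F^2=2\|J\|_F^2+2\operatorname{tr}(H^2)\ge\|J\|^2.$$
The vector in the statement is $J^jw$. $\blacksquare$

**Lemma 5.** *Fix $K$ positive numbers, and let $f\in\mathbb R^N$ take the $p$th of them on $I_p$. There are admissible $F_1,F_2$ with*
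$$F_1D+DF_2=\mathbf 1f^T,\qquad \omega:=\mathbf 1^TD^{-1}F_2^{-1}D^{-1}\mathbf 1\le N^{O(1)}e^h.$$

*Proof.* For $s,t$ in the same window, let $(F_1)_{st}=(F_2)_{st}=f_s/(d_s+d_t)$. Otherwise, let
$$(F_1)_{st}=\frac{d_tf_t-d_sf_s}{d_t^2-d_s^2},\qquad (F_2)_{st}=\frac{d_tf_s-d_sf_t}{d_t^2-d_s^2}.$$
Both matrices are symmetric, and $(F_1)_{st}d_t+d_s(F_2)_{st}=f_t$.

Let $F$ be either matrix, and consider its block $F_{pp'}$ with $p>p'$. Its indices satisfy $d_s/d_t\le N^{-4}$. Expanding in powers of this ratio gives
$$F_{pp'}=\sum_{j\ge0}c_j\,(D_p^j\mathbf 1)(D_{p'}^{-j-1}\mathbf 1)^T,\qquad|c_j|\le f_{\max}.$$
Lemma 4 applies with $(H,G,y)=(D_p,\mathcal C_p,\mathbf 1)$. It also applies with $(H,G,y)=(D_{p'}^{-1},\mathcal C_{p'},D_{p'}^{-1}\mathbf 1)$. Put $\theta=4\operatorname{tr}(D_p)\operatorname{tr}(D_{p'}^{-1})\le4N^{-2}$. Then
$$\|\mathcal C_p^{-1/2}F_{pp'}\mathcal C_{p'}^{-1/2}\|\le f_{\max}\sum_{j\ge0}\theta^{j+1/2}=O(1/N).$$
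Each diagonal block of $\mathcal C_\oplus^{-1/2}F\mathcal C_\oplus^{-1/2}$ is the identity times a value of $f$. Since $K$ is fixed, for large $N$ we get
$$\tfrac12f_{\min}\,\mathcal C_\oplus\preceq F\preceq2f_{\max}\,\mathcal C_\oplus.$$
So $F$ is admissible. Finally, the second application of Lemma 4, with $j=0$ in each window, gives
$$\omega\le\frac{4\operatorname{tr}(D^{-1})}{f_{\min}}\le\frac{4N^{4K+1}e^h}{f_{\min}}.\qquad\blacksquare$$

**Lemma 6.** *Fix $\alpha,\beta\in\mathbb R^K$ with $\alpha_p\beta_p>0$ for all $p$. Let $o\in\mathbb R^q$ have entries of absolute value in $[1/q,1]$, and let $z\in\mathbb R^m$ have $\|z\|\le1$. Put*
$$X=D\oplus0_{m\times m},\qquad a=(\alpha\otimes o,\,0),\qquad b=(\beta\otimes o,\,z).$$
*Then $S_1X+XS_2=ab^T$ for some admissible $S_1,S_2$. The exponent $A$ and the threshold on $N$ depend only on $K$, $\alpha$, and $\beta$.*

*Proof.* Apply Lemma 5 to the numbers $\beta_p/\alpha_p$. Let $u=\alpha\otimes o$, $U=\operatorname{diag}(u)$, and $G_i=UF_iU$. The entries of $u$ have absolute values between $\Omega(1/N)$ and $O(1)$. So $G_1$ and $G_2$ are admissible. Also,
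$$G_1D+DG_2=U\mathbf 1f^TU=u(\beta\otimes o)^T.$$
Let $y=D^{-1}u$, so that $y^TG_2^{-1}y=\omega$. Define
$$S_1=G_1\oplus I_m,\qquad S_2=\begin{bmatrix}G_2&yz^T\\zy^T&(2\omega+1)I_m\end{bmatrix}.$$
Block multiplication gives $S_1X+XS_2=ab^T$.

For any $v\in\mathbb R^N$ and $w\in\mathbb R^m$,
$$2|v^Ty|\,|z^Tw|\le2\sqrt{\omega\,v^TG_2v}\;\|w\|\le\tfrac12v^TG_2v+2\omega\|w\|^2.$$
Hence $(\frac12G_2)\oplus I\preceq S_2\preceq(\frac32G_2)\oplus(4\omega+1)I$. So $S_2$ is admissible, as is $S_1$. $\blacksquare$

The next lemma uses the orthogonal vectors that arise from secular equations (Golub 1973).

**Lemma 7.** *There are vectors $\alpha_i,\beta_i,\alpha_i',\beta_i'\in\mathbb R^K$, for $1\le i\le K-2$, such that:*

*(a) the $\alpha_i$ are orthonormal, and so are the $\alpha_i'$;*

*(b) $\alpha_i\perp\beta_j'$ and $\alpha_i'\perp\beta_j$ for all $i,j$;*

*(c) $\alpha_{i;p}\beta_{i;p}>0$ and $\alpha'_{i;p}\beta'_{i;p}>0$ for all $i,p$;*

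*(d) $\sum_i\|\beta_i\|^2=\sum_i\|\beta_i'\|^2\le1$.*

*Proof.* Let $y_1,\dots,y_K$ be the numbers $\pm1,\dots,\pm K/2$, and let $R(t)=\sum_py_p/(y_p-t)$. Consecutive poles of the same sign have residues of the same sign. So $R$ has a zero between them. This gives $K-2$ distinct zeros $t_i$. Before normalizing, set
$$\alpha_{i;p}=\frac{y_p}{y_p-t_i},\quad\beta'_{i;p}=y_p-t_i,\quad\alpha'_{i;p}=\operatorname{sgn}(y_p)\,\alpha_{i;p},\quad\beta_{i;p}=\operatorname{sgn}(y_p)\,\beta'_{i;p}.$$
Both products in (c) equal $|y_p|$. Partial fractions give
$$\alpha_i^T\alpha_j=\frac{t_iR(t_i)-t_jR(t_j)}{t_i-t_j}=0\quad(i\ne j),\qquad\alpha_i^T\beta_j'=\sum_py_p+(t_i-t_j)R(t_i)=0.$$
Multiplying coordinates by $\operatorname{sgn}(y_p)$ preserves inner products, which gives the remaining orthogonality relations. Positive rescaling gives unit length in (a) and the bound in (d). $\blacksquare$

*Proof of part 2.* Let $o_1,\dots,o_q$ be the columns of the reflection $I_q-\frac2q\mathbf 1\mathbf 1^T$. They are orthonormal. For $q\ge3$, their entries have absolute values in $[1/q,1]$.

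Let $m=(K-2)q$, and let $\nu$ range over the $m$ pairs $(i,j)$ with $i\le K-2$ and $j\le q$. By Lemma 7(d), the Gram matrix $Q$ of the vectors $\beta_i\otimes o_j$ satisfies $Q\preceq I_m$. Choose vectors $z_\nu\in\mathbb R^m$ with Gram matrix $I_m-Q$, and set
$$a_\nu=(\alpha_i\otimes o_j,\,0),\qquad b_\nu=(\beta_i\otimes o_j,\,z_\nu).$$
Define $a'_\nu$ and $b'_\nu$ in the same way from the primed vectors. By Lemma 7(a,b), the family $\{a_\nu\}\cup\{b'_\nu\}$ is orthonormal in $\mathbb R^{N+m}$. So is the family $\{a'_\nu\}\cup\{b_\nu\}$.

Now take $n=2(N+m)$, $X=D\oplus0_{m\times m}$, and
$$\Delta=\begin{bmatrix}0&X\\X&0\end{bmatrix}.$$
For $\Sigma=S_1\oplus S_2$, the matrix $\Sigma\Delta+\Delta\Sigma$ has zero diagonal blocks and upper-right block $S_1X+XS_2$. By Lemmas 6 and 7(c), an admissible $\Sigma$ makes this block equal to $a_\nu b_\nu^T$. Applying Lemma 6 to $(a'_\nu,b'_\nu)$ and transposing, another admissible $\Sigma$ makes it equal to $b'_\nu(a'_\nu)^T$.

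Thus $\Sigma\Delta+\Delta\Sigma=vw^T+wv^T$ has an admissible solution $\Sigma$ for each of the $2m$ pairs
$$(v,w)=\big((a_\nu,0),(0,b_\nu)\big)\quad\text{and}\quad(v,w)=\big((b'_\nu,0),(0,a'_\nu)\big).$$
These $4m$ vectors are orthonormal in $\mathbb R^n$. One orthogonal change of basis turns them into distinct standard basis vectors. It preserves the Lyapunov equations and the eigenvalues of every $\Sigma$.

So $\Delta$ has $2m=2N(1-2/K)$ disjoint candidates whenever $N$ is large and $\kappa\ge N^{2A}e^{\pi\sqrt{2N}}$. Here $A$ depends only on $K$, since we used finitely many pairs $(\alpha,\beta)$.

Let $N$ be the largest multiple of $K$ with $\pi\sqrt{2N}\le(1-1/K)L$. The condition on $\kappa$ then holds for all large $\kappa$. We have $n\le4N=O(L^2)$ and
$$2m\ge\Big(1-\frac2K\Big)\Big(\Big(1-\frac1K\Big)^2\frac{L^2}{\pi^2}-2K\Big).$$
Since $K$ can be arbitrarily large, part 2 follows. Proposition 1 and part 1 now give the value of $\mathsf F_{\rm sh}$. $\blacksquare$

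### A.5. A Bound on the Direct Effect

We use the standard quadratic inequality behind the Kantorovich inequality, together with its converse.

**Lemma 8.** *Let $x\ne0$ and $0<a\le b$. Some symmetric $S$ with eigenvalues in $[a,b]$ satisfies $Sx=y$ if and only if*
$$\|y\|^2+ab\|x\|^2\le(a+b)\,x^Ty.$$

*Proof.* The inequality says that $y'=y-\frac{a+b}2x$ has norm at most $\frac{b-a}2\|x\|$. This is necessary because $\|S-\frac{a+b}2I\|\le\frac{b-a}2$. Conversely, choose a symmetric orthogonal $H$ (a reflection or the identity) with $y'=(\|y'\|/\|x\|)Hx$. Take $S=\frac{a+b}2I+(\|y'\|/\|x\|)H$. $\blacksquare$

Define the *mass* of a contract $\{i,j\}$ as $2\Delta_{ij}^2/\|\Delta\|_F^2$ if $i\ne j$, and as $\Delta_{ii}^2/\|\Delta\|_F^2$ if $i=j$. The masses sum to one.

**Lemma 9.** *In either class, let $T=\mathcal T(\Delta)$. Then*
$$\Delta_{k\ell}^2\ge\frac{\|T\|_F^2\,\|\Delta\|_F^2}{\bar\kappa},\qquad\Delta_{k\ell}\ge\frac1{2(1+\kappa)},$$
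*and the source has mass at least $1/\bar\kappa$.*

*Proof.* By Eq. (2), $\operatorname{tr}(\Delta T)=\Delta_{k\ell}$. Summing Lemma 8 over the columns gives
$$(1+\kappa)\Delta_{k\ell}\ge\|T\|_F^2+\kappa\|\Delta\|_F^2\ge2\sqrt\kappa\,\|T\|_F\|\Delta\|_F.$$
The symmetric part of $T$ is $E_{k\ell}/2$. So $\|T\|_F^2\ge1/2$ if $k\ne\ell$, and $\|T\|_F^2\ge1$ if $k=\ell$. All three claims follow. $\blacksquare$

### A.6. Proofs of Theorem 2 and Corollary 1

*Part 1.* Let $r=\lceil L^2\rceil$. Since $\sum_i(1-\tau_r(i))\le r$, there are at most $rL^2$ heavy firms. So $O(L^8)$ contracts have only heavy parties.

Suppose the party $\ell$ is not heavy. Since $\pi>3$, Lemma 2 gives $\sigma_{r+1}(\Delta)\le\kappa^{-3}$ for large $\kappa$. If $k=\ell$, Eq. (4) would make $\ell$ heavy. So $k\ne\ell$, and $\|E_{k\ell}\|=1$. Put $z=\Pi_re_\ell$. Then $\|z\|\le1$ and $\|z-e_\ell\|\le1/L$. Since $T=\Sigma\Delta$,
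$$\|T\|_F\ge\|\Delta\Sigma z\|=\|E_{k\ell}z-\Sigma\Delta z\|\ge1-L^{-1}-\kappa^{-2}.$$
By Lemma 9, the source has mass at least $(2-o(1))/\bar\kappa$. At most $(1+o(1))\kappa/8$ contracts have that much mass. Among contracts between distinct firms, ordering by mass is the same as ordering by $|\Delta_{ij}|$.

*Part 2.* Take a hub $0$ and firms $1,\dots,m$. Let $\Delta_{0j}=\Delta_{j0}=1$ for $j\ge1$, with all other entries zero. Fix $j\ge1$ and set $c=(\kappa+3)/2$. Apply Lemma 8 in $\mathbb R^m$ with $x=\mathbf 1$, $y=ce_j$, and $[a,b]=[2,\kappa+1]$. The condition is
$$2(\kappa+1)m\le(\kappa+3)^2/4,$$
which holds for $m\le\kappa/8$. Let $S$ be the resulting matrix, and put $\Sigma=1\oplus(S-I_m)$. Its eigenvalues lie in $[1,\kappa]$, and $\Sigma\Delta+\Delta\Sigma=cE_{0j}$. So every $\{0,j\}$ is a candidate. Proposition 1 gives the lower bound on $\mathsf C_{\rm sh}$. $\blacksquare$

*Proof of Corollary 1.* The upper bound follows from part 2 and Proposition 1. For the lower bound, guess uniformly among the contracts of mass at least $1/\bar\kappa$. There are at most $\bar\kappa\le\kappa$ of them, and by Lemma 9 they include the source. $\blacksquare$

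### A.7. Proof of Theorem 3

*Upper bound.* By Lemma 9, $\Delta_{k\ell}^2\ge\|\Delta\|_F^2/(2\bar\kappa)$. So at most $\bar\kappa$ contracts between distinct firms change as much as the source.

For the self-investments, take $r=\lceil L^2\rceil$. Lemma 2 gives
$$\sum_i|\Delta_{ii}|\le\sum_j\sigma_j(\Delta)\le\sqrt r\,\|\Delta\|_F+\sum_{j\ge r}j^Ce^{-\pi\sqrt j}=\sqrt r\,\|\Delta\|_F+O(\kappa^{-3}).$$
Divide by $\Delta_{k\ell}$ and use Lemma 9. This shows that only $O(L\sqrt\kappa)$ self-investments change as much as the source. Its rank is therefore at most $(1+o(1))\kappa/4$.

*Lower bound.* Index $\mathbb R^{m+1}$ by $0,\dots,m$, and let $\epsilon=\kappa^{-1/2}$. Let $v$ be the unit vector with $v_0=\sqrt\epsilon$ and $v_i=\sqrt{(1-\epsilon)/m}$ for $i\ge1$. Set $S=\kappa I-(\kappa-1)vv^T$ and $w=e_0-\sqrt\epsilon\,v$. Then $Sv=v$ and $Sw=\kappa w$. So the solution of $SX+XS=e_0e_0^T$ is
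$$X=\frac\epsilon2vv^T+\frac{\sqrt\epsilon}{\kappa+1}(vw^T+wv^T)+\frac1{2\kappa}ww^T.$$
For $i,j\ge1$, with error terms that do not depend on $m$,
$$X_{00}=\frac{1+o(1)}\kappa,\qquad X_{ij}=\frac{1+o(1)}{2m\sqrt\kappa},\qquad X_{0i}=\frac{1+o(1)}{2\sqrt m\,\kappa^{3/4}}.$$
The entries $X_{ij}$ with $i,j\ge1$ are all equal. Let $m$ be the largest integer for which they exceed $X_{00}$. Then $m=(1+o(1))\sqrt\kappa/2$. So $X_{0i}=(1+o(1))/(\sqrt2\,\kappa)$, which is less than $X_{00}$ for large $\kappa$.

Now take $\Sigma=S\oplus S$, and let the source join the two copies of index $0$. The response is $\Delta=\begin{bmatrix}0&X\\X&0\end{bmatrix}$. Its $m^2$ most changed contracts involve the other $2m$ firms and neither party. $\blacksquare$

### A.8. Proof of Theorem 4

*Part 1.* By Lemma 9, every candidate has mass at least $1/\bar\kappa$. So there are at most $\bar\kappa$ candidates. Listing them, or one party of each, gives both upper bounds.

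For the other parts, let $\Delta$ have no zero column. By Lemma 8, $\{1,2\}$ is a candidate if some matrix $T$ has $T+T^T=cE_{12}$ with $c\ne0$, and its columns $t_i$ satisfy
$$\|t_i\|^2+\kappa\|\Delta e_i\|^2\le\kappa\;t_i^T\Delta e_i.\tag{5}$$
This is slightly stronger than the lemma requires.

*Part 2.* By symmetry, it suffices to treat $\{1,2\}$. Let $v=\sum_{j\ge3}e_j$, and set
$$t_1=\tfrac\kappa2e_2-\tfrac n2v,\qquad t_2=\tfrac\kappa2e_1-\tfrac n2v,\qquad t_j=\tfrac n2(e_1+e_2)\quad(j\ge3).$$
Then $T+T^T=\kappa E_{12}$. For $j\ge3$, Eq. (5) reads $n^2/2+\kappa(n-1)\le\kappa n$, which holds. For the first two columns, it reads
$$\frac{\kappa^2}4+\frac{(n-2)n^2}4+\kappa(n-1)\le\frac{\kappa^2}2-\frac{\kappa n(n-2)}2.$$
This follows from $n^3+2\kappa n^2\le\kappa^2$. That inequality holds because $2n^2\le\kappa-4n$ and $n^2\le\kappa$.

Taking $n=\lfloor\sqrt{\kappa/2}\rfloor-1$ gives $(1-o(1))\kappa/4$ candidates.

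*Part 3.* Let $m=\lfloor\kappa/42\rfloor$. Let $\Delta$ be the adjacency matrix of the $m$ triangles $\{0,2j-1,2j\}$, which share the hub $0$. We show that $\{1,2\}$ is a candidate. By symmetry, so is every $\{2j-1,2j\}$. Set
$$t_0=5m(e_1+e_2)-3\sum_{j\ge3}e_j,\qquad t_1=10m\,e_2-5m\,e_0,\qquad t_2=10m\,e_1-5m\,e_0,$$
and $t_j=3e_0$ for $j\ge3$. Then $T+T^T=20mE_{12}$. For the hub, the two parties, and the remaining firms, Eq. (5) follows respectively from
$$50m^2+18m+2\kappa m\le4\kappa m,\qquad125m^2+2\kappa\le5\kappa m,\qquad9+2\kappa\le3\kappa.$$
All three hold because $\kappa\ge42m$ and $m\ge1$. Proposition 1 now gives the lower bounds on $\mathsf C_{\rm pr}$ and $\mathsf F_{\rm pr}$. $\blacksquare$
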